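# Recommend-to-Match with Heterogeneous Acceptance Probabilities: Lower Bounds, Rounding, and Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** In the recommend-to-match problem, each demand is offered to at most $\theta$ suppliers and is served by the best one who accepts. We ask how small the approximation gap of a polynomial-time policy can be when all acceptance probabilities lie in a band $[\underline p,\bar p]$. **Methodology/results:** Assuming $\mathrm{NP}\ne\mathrm{RP}$, we answer this up to absolute constants for every $\theta\ge2$ and every rational band with $\underline p>0$. With independent responses, the optimal gap is $\Theta(\bar p-\underline p)$. The lower bound needs only two probability values. The upper bound, $3(\bar p-\underline p)$, is unconditional and comes from a randomized rounding of a compact linear program. With arbitrarily correlated responses, the optimal gap is $\Theta(1-\underline p)$, even if all suppliers have the same acceptance probability. **Managerial implications:** When suppliers respond independently, the unavoidable worst-case optimization loss depends on how much they differ in reliability, not on how often they reject. When responses are correlated, the rejection rate determines it.

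## 1. Introduction

Freight, delivery, and ride-hailing platforms rely on workers who are free to decline a job. A common safeguard is to show each job to several workers and commit after their answers arrive. Each worker sees only one job, so the platform must divide its supply pool among the jobs before it knows who will accept.

Liu, Liu, and Qi (2025) formalize this decision as the recommend-to-match problem. With independent responses and a common acceptance probability, it reduces to a linear program (LP). For probabilities in $[\underline p,\bar p]$, they propose a mixed-integer exponential cone program (MIECP). Apart from a term that vanishes with its smoothing parameter, they bound its approximation gap by
$$1-\underline p/\bar q,\qquad \bar q=1-(1-\bar p)^\theta,$$
under independence (their Theorem 2), and by $1-\underline p$ under correlation (their Corollary 4).

Neither bound vanishes as the band shrinks to a point below one. We determine how much of each loss is unavoidable. Write $\Delta=\bar p-\underline p$ and let $\theta\ge2$. Our contributions are the following.

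1. **Tightness of the exponential cone analysis.** For every fixed smoothing parameter, we give instances on which the gap of the MIECP policy approaches $1-\underline p/\bar q$. A better guarantee therefore needs a different policy.

2. **Lower bounds for all efficient policies.** Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time policy has worst-case gap at least $c\Delta$ under independence and $c(1-\underline p)$ under correlation, for an absolute constant $c>0$. As $\Delta/\bar p\to0$, the first bound improves to $(1/32-o(1))\Delta$.

3. **A matching approximation.** For independent responses, we give a randomized polynomial-time policy with gap at most $3\Delta$. The best guarantee in terms of $\Delta$ alone that we can derive from earlier results has order $\sqrt\Delta$.

Thus the guarantee of Liu et al. for independent responses can be improved to order $\Delta$ and no further. Their guarantee for correlated responses can be improved by at most a constant factor.

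## 2. Literature Review

Our results draw on work in three areas: broadcast matching, rounding of assignment relaxations, and hardness of allocation.

### 2.1. Broadcast Matching

Besides the MIECP bounds, Liu et al. (2025) obtain a $(1-1/e-\varepsilon)$-approximation by submodular maximization. El Housni and Hennebelle (2026) give a $1/2$-approximation for the uncapped problem that holds however the winning acceptor is chosen.

The closest work is Ekbatani et al. (2026), whose Best Accept model is the independent-response problem without a cap. They solve it by matching when probabilities depend only on the demand, and they beat $1-1/e$ using Feige and Vondrák (2010). They also obtain the ratio $(1-e^{-\bar p})/\bar p$. Finally, they prove APX-hardness with probabilities in $\{0,1/4,1/2,1\}$. That result concerns a band of width one. Our lower bound applies to every band and has the right dependence on its width.

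### 2.2. Rounding of Assignment Relaxations

We use the unit slots of Shmoys and Tardos (1993) and the dependent rounding of Gandhi et al. (2006). If utilities depend only on the demand, the objective is a concave function of one load per demand, a setting studied by Kell and Sun (2021). General utilities create one load for every utility threshold. Rounding also gives no control over the correlation between different slots of a demand. Bansal et al. (2016) meet a related obstacle in scheduling and address it through strong negative correlation. We instead design slots that tolerate any correlation.

### 2.3. Hardness of Allocation

Like Chakrabarty and Goel (2010), we reduce from the linear equations problem of Håstad (2001). Our variable gadget is the classical truth-setting ring for three-dimensional matching (Garey and Johnson 1979). The new element is that the ring stays rigid when the two probabilities are arbitrarily close, while a false clause still costs a relative amount linear in their difference.

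## 3. Model and Analysis

We first state the problem and examine existing benchmarks. We then present the lower bounds and the matching policy. All proofs are in Section EC.1.

### 3.1. Problem Description and Formulation

Let $\mathcal A^D$ and $\mathcal A^S$ be the sets of demands and suppliers. Pair $(i,j)$ has utility $u_{ij}\ge0$ and a Bernoulli response $\tilde\xi_{ij}$ with mean $p_{ij}\in[\underline p,\bar p]$. The problem is
$$\textbf{[SP]}\qquad \max\ Obj(\mathbf x)=\sum_{i\in\mathcal A^D}\mathbb E\Big[\max_{j\in\mathcal A^S}u_{ij}\tilde\xi_{ij}x_{ij}\Big]$$
over binary $\mathbf x$ satisfying
$$\sum_j x_{ij}\le\theta\quad\forall i,\qquad\qquad \sum_i x_{ij}\le1\quad\forall j.\tag{1}$$
Let $\mathbf x^\star$ be optimal. A possibly randomized policy with output $\mathbf x$ has *gap* $1-\mathbb E[Obj(\mathbf x)]/Obj(\mathbf x^\star)$.

Fix $\theta$ and a band with rational endpoints. Let $\mathcal G^{\rm ind}$ be the infimum, over randomized polynomial-time policies, of the worst-case gap on instances with independent responses. Define $\mathcal G^{\rm cor}$ in the same way for arbitrary joint distributions, given as explicit lists of scenarios and their probabilities. For $\theta=1$ both problems are ordinary matching problems, so we take $\theta\ge2$.

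### 3.2. Approximation Benchmarks

The MIECP policy fixes $\tau>0$ and maximizes $\tau\sum_i\log\sum_j p_{ij}e^{u_{ij}/\tau}x_{ij}$ over feasible $\mathbf x$. The leading term of its known guarantee cannot be reduced.

**Proposition 1.** *Fix $\tau>0$, $\theta\ge2$, and $0<\underline p\le\bar p\le1$. There is a sequence of instances with independent responses and $|\mathcal A^S|=\theta|\mathcal A^D|$ on which the MIECP gap is at least $1-\underline p/\bar q-o(1)$.*

Two further benchmarks follow directly from known matching formulations.

**Proposition 2.** *We have $\mathcal G^{\rm cor}\le1-\underline p$ and, if $\bar p>0$, $\mathcal G^{\rm ind}\le\Delta/\bar p$.*

The bound $\Delta/\bar p$ is good when acceptance is likely. The bound of Ekbatani et al., roughly $\bar p/2$, is good when acceptance is rare. When $\Delta=\bar p^2$, both have order $\sqrt\Delta$.

### 3.3. Lower Bounds

**Theorem 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For every rational $\eta\in(0,1/5)$ there is $\kappa=\kappa(\eta)\in(0,1)$ such that, for all $\theta\ge2$ and rational $0<\underline p\le\bar p\le1$,*
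$$\mathcal G^{\rm ind}\ge\frac{1-5\eta}{32}\min\{\Delta,\kappa\bar p\},\qquad \mathcal G^{\rm cor}\ge\frac{1-5\eta}{32}\min\{1-\underline p,\kappa\}.$$
*The first bound holds even if acceptance probabilities depend only on the supplier and take two values. The second holds even if they all equal $\underline p$ and there are at most four scenarios.*

The construction uses the fact that a backup supplier is worth more behind a less reliable primary supplier. Rings of primary suppliers encode Boolean variables, and backup suppliers encode clauses. A backup earns slightly more when its clause contains a true literal.

### 3.4. A Matching Approximation

Responses are independent throughout this subsection. Let $\underline p_i=\min_jp_{ij}$, $\bar p_i=\max_jp_{ij}$, and $\Delta_i=\bar p_i-\underline p_i$. We may assume $\theta\le|\mathcal A^S|$.

#### 3.4.1. Approximation Formulation.

For demand $i$, list the suppliers in nonincreasing order of utility. Let $J_{ik}$ be the *prefix* consisting of the first $k$. Let $w_{ik}\ge0$ be the $k$th utility minus the next one, where the list ends with a zero. For binary $\mathbf x$,
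$$Obj(\mathbf x)=\sum_{i,k}w_{ik}\Big(1-\prod_{j\in J_{ik}}(1-p_{ij}x_{ij})\Big).\tag{2}$$

Our relaxation treats each supplier as a mixture of two types, with probabilities $\underline p_i$ and $\bar p_i$. Its variables are $\mathbf x\ge0$ and, for each $(i,k)$, a probability distribution $y_{ik}$ on pairs of nonnegative integers $(n_0,n_1)$ with $n_0+n_1\le\theta$:
$$\begin{aligned}\textbf{[E-LP]}\qquad\max\ &\sum_{i,k}w_{ik}U_{ik}\\
\text{s.t. }&(1),\\
&U_{ik}=\mathbb E_{y_{ik}}\big[1-(1-\underline p_i)^{n_0}(1-\bar p_i)^{n_1}\big]&&\forall i,k,\\
&\mathbb E_{y_{ik}}[n_0+n_1]=\textstyle\sum_{j\in J_{ik}}x_{ij}&&\forall i,k,\\
&\mathbb E_{y_{ik}}[\underline p_in_0+\bar p_in_1]=\textstyle\sum_{j\in J_{ik}}p_{ij}x_{ij}&&\forall i,k.\end{aligned}$$
Here $0^0=1$. Each expectation is linear in $y_{ik}$, so this *endpoint LP* is a linear program with $O(|\mathcal A^D||\mathcal A^S|\theta^2)$ variables.

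**Lemma 1.** *The optimal value of E-LP is at least $Obj(\mathbf x^\star)$.*

#### 3.4.2. Rounding Policy.

Take an optimal solution of E-LP. We build a weighted bipartite graph with the suppliers on one side. Call demand $i$ *wide* if $\Delta_i\ge\bar p_i/6$, and *narrow* otherwise.

A wide demand is a single vertex, joined to supplier $j$ with weight $x_{ij}$. For a narrow demand, set
$$K_i=2+\big\lfloor\underline p_i(1-\underline p_i)/\Delta_i\big\rfloor,$$
with $K_i=\infty$ if $\Delta_i=0$, and create its vertices in three steps.

1. **Order by utility.** Starting at zero, lay out intervals of lengths $x_{ij}$ in the order used to define the prefixes. Pad the end to length $\lceil\sum_jx_{ij}\rceil$ with a private dummy supplier of probability $\underline p_i$.
2. **Cut into growing blocks.** Use $K_i$ blocks of length one, then $K_i$ of length two, then $K_i$ of length three, and so on. Truncate the last block at the end of the layout.
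3. **Reorder by probability.** Within each block, sort the pieces by acceptance probability and cut the result into *slots* of length one. Each slot is a vertex. Its edge to a supplier has weight equal to that supplier's length in the slot.

Apply the dependent rounding of Gandhi et al. (2006). In any bipartite graph with edge weights in $[0,1]$, it selects a random edge set in polynomial time with these properties:

- (R1) Each edge is selected with probability equal to its weight.
- (R2) The degree of each vertex is the floor or the ceiling of its total weight.
- (R3) For any set of edges at one vertex, the probability that none is selected is at most the product of one minus their weights.

Discard the dummies and recommend each demand to its selected suppliers. Call the result $\mathbf x^R$. By (R2), every slot receives exactly one supplier, possibly a dummy, and $\mathbf x^R$ is feasible.

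The block lengths balance two errors. Suppose probabilities are near a small value $p$, so that $K_i\approx p/\Delta_i$, and consider a prefix of length $s\ge K_i$. It contains about $\sqrt{K_is}$ whole blocks. Because of the second sort, the load of each can vary by only about $\Delta_i$. The prefix also cuts one block, which has about $\sqrt{s/K_i}$ slots of load about $p$ each. Both errors have order $\sqrt{p\Delta_is}$. The rounding is unbiased, so the loss is quadratic in the error, and its ratio to the total load $ps$ has order $\Delta_i$.

#### 3.4.3. Approximation Performance Analysis.

Let $Z_{ik}=1-\prod_{j\in J_{ik}}(1-p_{ij}x^R_{ij})$. The guarantee holds for each prefix separately.

**Lemma 2.** *For all $i$ and $k$, $\ \mathbb E[Z_{ik}]\ge(1-3\Delta_i)U_{ik}$.*

**Theorem 2.** *For independent responses and any cap $\theta$, the randomized policy above runs in polynomial time and satisfies*
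$$\mathbb E[Obj(\mathbf x^R)]\ge\big(1-3\max_i\Delta_i\big)\,Obj(\mathbf x^\star).$$

Only the spread within each demand matters, so different demands may have very different acceptance rates. When every $\Delta_i$ is zero, the policy is exact. Combining the bounds gives our main conclusion.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$. There is an absolute constant $c>0$ such that, for all $\theta\ge2$ and rational $0<\underline p\le\bar p\le1$,*
$$c\,(\bar p-\underline p)\le\mathcal G^{\rm ind}\le3(\bar p-\underline p),\qquad c\,(1-\underline p)\le\mathcal G^{\rm cor}\le1-\underline p.$$

## 4. Numerical Comparison

Table 1 evaluates the worst-case formulas for independent responses. It reports guarantees, not simulation results.

**Table 1.** Upper bounds on the gap (%) for $\theta=4$.

| Band | MIECP leading term | Proposition 2 | $1-(1-e^{-\bar p})/\bar p$ | Theorem 2 |
|---|---|---|---|---|
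| $[0.70,0.90]$ | 30.0 | 22.2 | 34.1 | 60.0 |
| $[0.20,0.22]$ | 68.2 | 9.1 | 10.2 | 6.0 |
| $[0.100,0.105]$ | 72.1 | 4.8 | 5.1 | 1.5 |
| $[0.050,0.051]$ | 73.5 | 2.0 | 2.5 | 0.3 |

When $\bar p$ or $\Delta/\bar p$ is bounded away from zero, one of the two middle bounds already has order $\Delta$, and Theorem 1 shows that this order is optimal. Theorem 2 settles the remaining case of narrow bands at low acceptance rates. There it improves on the other three bounds by an unbounded factor.

## 5. Concluding Remarks

Assuming $\mathrm{NP}\ne\mathrm{RP}$ and $\theta\ge2$, the best polynomial-time gap for recommend-to-match has order $\bar p-\underline p$ under independence and order $1-\underline p$ under correlation. We have not determined the constants. For relatively narrow bands with independent responses, our bounds are $1/32-o(1)$ and $3$. It is also open how the optimal gap moves between the two orders when correlation is weak.

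## EC.1. Technical Proofs

### EC.1.1. Proof of Proposition 1

Use demands $0,\dots,\theta$ and suppliers $0,\dots,\theta(\theta+1)-1$. For a large number $\Lambda$, set
$$u_{00}=\Lambda^2+\Lambda,\qquad u_{0j}=\Lambda^2,\qquad u_{jj}=\Lambda\qquad(1\le j\le\theta).$$
All other utilities equal one. Let $p_{00}=\underline p$, and let all other probabilities equal $\bar p$.

Whenever the MIECP objective is finite, it differs from $\sum_i\max_ju_{ij}x_{ij}$ by at most $(\theta+1)\tau\max\{\log\theta,\log(1/\underline p)\}$, which does not depend on $\Lambda$. That sum is maximized when $x_{jj}=1$ for all $0\le j\le\theta$, and any other solution loses at least $\Lambda-1$.

For large $\Lambda$, the MIECP therefore makes all these recommendations and earns at most $\underline p\Lambda^2+O(\Lambda)$. Recommending demand $0$ to suppliers $1,\dots,\theta$ earns $\bar q\Lambda^2$. Let $\Lambda\to\infty$. ∎

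### EC.1.2. Proof of Proposition 2

A maximum-weight matching with weights $p_{ij}u_{ij}$ earns its weight under any correlation. Keeping only the highest-utility supplier of each demand in $\mathbf x^\star$ shows that this weight is at least $\underline p\,Obj(\mathbf x^\star)$.

For independent responses, replace every probability by $\underline p$ and solve the homogeneous instance exactly (Liu et al. 2025, Corollary 1; Ekbatani et al. 2026). By concavity in the probability,
$$1-(1-\underline p)^n\ge(\underline p/\bar p)\big(1-(1-\bar p)^n\big).$$
By (2), the modified objective lies between $(\underline p/\bar p)\,Obj(\mathbf x)$ and $Obj(\mathbf x)$ for every $\mathbf x$. Its maximizer thus has gap at most $\Delta/\bar p$. ∎

### EC.1.3. Proof of Theorem 1

We use Håstad's (2001) theorem in the bounded-occurrence form given by the degree reduction of Trevisan (2001).

> For every $\eta\in(0,1/4)$ there is an integer $B$ with the following property. Consider systems of $M$ linear equations modulo two, with three distinct variables per equation and each variable in at most $B$ equations. Unless $\mathrm{NP}=\mathrm{RP}$, no bounded-error polynomial-time algorithm distinguishes YES systems, where some assignment violates at most $\eta M$ equations, from NO systems, where every assignment violates at least $(1/2-\eta)M$.

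Set $\kappa=\eta/(B+1)$.

*Step 1: The instance.* Replace each equation by the four clauses that exclude its four violating assignments. A violated equation has exactly one false clause, and a satisfied equation has none. Each variable of the equation occurs twice with each sign in these clauses.

Create one demand for each literal occurrence, giving $12M$ demands. Arrange the demands of each variable in a ring, with alternating signs. Between consecutive demands place a *ring supplier*, who has utility one for those two demands. The ring suppliers alternate between types $\mathsf T$ and $\mathsf F$. For each clause, add a supplier of type $\mathsf C$ with utility $1-\eta$ for its three demands. All other utilities are zero, and we ignore recommendations of zero utility.

Each demand now values exactly one supplier of each type. Responses will depend only on types, so all demands have the same expected utility function $f$ on subsets of $\{\mathsf T,\mathsf F,\mathsf C\}$. Define
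$$I=f(\mathsf T)+f(\mathsf F)-f(\mathsf{TF}),\qquad g=f(\mathsf{TC})-f(\mathsf T),\qquad \beta=g-\big(f(\mathsf{FC})-f(\mathsf F)\big).$$

*Step 2: The responses.* In the independent case, let $\pi=\bar p$ and $\delta=\min\{\Delta,\kappa\pi\}$. Type $\mathsf T$ accepts with probability $\pi-\delta$, and the other types with probability $\pi$. Then
$$I=\pi(\pi-\delta),\qquad g=(1-\eta)\pi(1-\pi+\delta),\qquad\beta=(1-\eta)\pi\delta.$$

In the correlated case, let $\pi=\underline p$ and $\delta=\min\{1-\pi,\kappa\pi\}$. Draw one uniform $\omega\in[0,1)$. Type $\mathsf T$ accepts when $\omega\in[\delta,\pi+\delta)$, and the other types when $\omega\in[0,\pi)$. There are at most four scenarios, and
$$I=\pi-\delta,\qquad g=\beta=(1-\eta)\delta.$$

If $\delta=0$, the corresponding bound is trivial, so assume $\delta>0$. Since $\delta\le\kappa\pi$, we have $\eta(\pi-\delta)\ge B\delta$. In both cases, therefore,
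$$f(\mathsf C)=g+(1-\eta)I,\qquad \eta I\ge B\beta,\qquad I\le\min\{f(\mathsf T),f(\mathsf F)\},\qquad\beta\le g.\tag{3}$$
Put $V=6M\big(f(\mathsf T)+f(\mathsf F)\big)+4Mg$, and note that $V\le16M\pi$.

*Step 3: YES systems.* Each ring has exactly two perfect matchings between its demands and its suppliers. One gives type $\mathsf T$ to all positive literals and type $\mathsf F$ to all negative literals. The other does the reverse.

Take an assignment that violates at most $\eta M$ equations, and give type $\mathsf T$ to its true literals. Send each clause supplier to a true literal if there is one, and to any of its literals otherwise. Each demand has at most two suppliers. A true clause adds $g$ and a false clause adds $g-\beta$. Hence
$$Obj(\mathbf x^\star)\ge V-\eta\beta M.\tag{4}$$

*Step 4: NO systems.* Consider any feasible solution, for any cap. Split each demand's value into the value of its ring suppliers and the marginal value of its clause supplier.

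Suppose $z$ demands have no ring supplier and $z'$ demands have two. Then $z-z'$ ring suppliers are unused. Each unused supplier and each doubled demand costs at least $I$, by (3). The ring suppliers thus contribute at most
$$6M\big(f(\mathsf T)+f(\mathsf F)\big)-zI.$$

A clause supplier adds at most $g$ at a demand that has a ring supplier, because its marginal value only falls when more suppliers are present. At a demand with no ring supplier it adds $g+(1-\eta)I$. This happens at most $z$ times.

Call a variable *broken* if some demand in its ring has no ring supplier. At most $z$ variables are broken. Every other ring is perfectly matched and so defines a truth value. Set the broken variables arbitrarily.

At least $(1/2-\eta)M-Bz$ equations are violated and contain no broken variable. Each has a clause whose three demands hold only a type $\mathsf F$ ring supplier. That clause's supplier adds at most $g-\beta$. Summing and using (3),
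$$Obj(\mathbf x^\star)\le V-(1/2-\eta)\beta M-z(\eta I-B\beta)\le V-(1/2-\eta)\beta M.\tag{5}$$

*Step 5: The gap.* Let $\varepsilon_0=(1/2-2\eta)\beta/(16\pi)$. Since $V\le16M\pi$, the bound in (5) is at most $1-\varepsilon_0$ times the bound in (4).

Suppose a polynomial-time policy has worst-case gap $\varepsilon<\varepsilon_0$. On a YES system, Markov's inequality shows that its output exceeds the bound in (5) with probability at least $1-\varepsilon/\varepsilon_0$. On a NO system it never does. The objective can be evaluated exactly, so repetition distinguishes the two cases. Hence the optimal gap is at least $\varepsilon_0$.

Finally, $(1-\eta)(1-4\eta)\ge1-5\eta$. This gives $\varepsilon_0\ge(1-5\eta)\delta/32$ in the independent case. In the correlated case it gives $\varepsilon_0\ge(1-5\eta)\delta/(32\pi)$, and $\delta/\pi\ge\min\{1-\underline p,\kappa\}$.

Replacing zero utilities by $\sigma>0$ changes any objective value by at most $12M\sigma$. Taking $\sigma$ arbitrarily small shows that the same bounds hold if utilities must be positive. ∎

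### EC.1.4. Proof of Lemma 1

Write $p_{ij}=(1-\lambda_{ij})\underline p_i+\lambda_{ij}\bar p_i$ with $\lambda_{ij}\in[0,1]$. Label each pair recommended by $\mathbf x^\star$ independently, with label $1$ having probability $\lambda_{ij}$ and label $0$ otherwise. Let $y_{ik}$ be the distribution of the two label counts among demand $i$'s suppliers in $J_{ik}$.

Both mean constraints hold. By independence, $U_{ik}=1-\prod_{j\in J_{ik}}(1-p_{ij}x^\star_{ij})$. By (2), this feasible solution has value $Obj(\mathbf x^\star)$. ∎

### EC.1.5. Proof of Lemma 2

Fix $i$ and $k$ and drop these indices. In this proof, $p=\underline p_i$, $\bar p=\bar p_i$, and $\Delta=\Delta_i$. The claim is trivial if $\bar p=0$, so assume $\bar p>0$. Put
$$r=1-p,\qquad\rho=1-\bar p,\qquad s=\sum_{j\in J}x_j,\qquad P=\sum_{j\in J}p_jx_j.$$
Let $S\subseteq J$ be the suppliers of the prefix that are recommended this demand. By (R1), $\Pr(j\in S)=x_j$ for $j\in J$.

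*Step 1: Wide demands.* This step recovers the ratio of Ekbatani et al. (2026) within our rounding. Condition on the responses and apply (R3) to the accepting suppliers in $J$. Averaging over the independent responses gives
$$\mathbb E[Z]\ge1-\prod_{j\in J}(1-p_jx_j)\ge1-e^{-P}.$$

Let $\alpha=(1-e^{-\bar p})/\bar p$. The union bound gives $U\le P$. If $P\le\bar p$, concavity yields $1-e^{-P}\ge\alpha P\ge\alpha U$.

Otherwise let $t=P/\bar p>1$. If $\rho>0$, then $r\ge\rho^{p/\bar p}$, and Jensen's inequality gives $U\le1-\rho^t$. This bound is trivial if $\rho=0$. The function $v\mapsto(1-v^t)/(1-v)$ is nondecreasing on $[0,1)$, and $\rho\le e^{-\bar p}$. Hence $1-e^{-P}\ge\alpha(1-\rho^t)\ge\alpha U$.

In both cases the claim follows from $\alpha\ge1-\bar p/2\ge1-3\Delta$.

For the remaining steps the demand is narrow, so $\Delta<p/5$. If $\Delta>0$, the definition of $K$ gives
$$\Delta+pr\le K\Delta\le2\Delta+pr.\tag{6}$$

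*Step 2: Short prefixes, $s<K$.* Let $m=\lfloor s\rfloor$. Then $(m-1)\Delta\le pr$. The first $m$ slots lie inside the prefix, and at most one more slot meets it. Thus $|S|\in\{m,m+1\}$. If $m=0$, then $\mathbb E[Z]=P\ge U$. Assume $m\ge1$ and define
$$L(t)=1-r^m+pr^m(t-m).$$
This line agrees with $1-r^t$ at $t=m$ and $t=m+1$, and lies above it at the other nonnegative integers.

Consider any $N\ge1$ probabilities $v_1,\dots,v_N\in[p,\bar p]$, and let $D=\sum_l(v_l-p)$. Replacing the factors $r$ by $1-v_l$ one at a time gives
$$1-r^N+\rho^{N-1}D\ \le\ 1-\prod_l(1-v_l)\ \le\ 1-r^N+r^{N-1}D.\tag{7}$$
We claim that, for every $N\ge0$,
$$1-\prod_l(1-v_l)\le L(N)+r^{m-1}D.\tag{8}$$
This is immediate for $N=0$, and it follows from (7) for $N\ge m$. For $1\le N<m$, put $h=m-N$. We have $hpr^{h-1}\le1-r^h$ and $D\le(m-1)\Delta\le pr$. Therefore
$$L(N)-(1-r^N)=r^N(1-r^h-hpr^h)\ge pr^N(1-r^h)\ge(r^{N-1}-r^{m-1})D.$$
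Together with (7), this proves (8).

Let $\bar D=P-ps$, so $0\le\bar D\le(m+1)\Delta$. Apply (8) to $n_0$ copies of $p$ and $n_1$ copies of $\bar p$, and average over $y$. Apply the lower bound in (7) to $S$, and average over the rounding. This gives
$$U\le\bar U:=L(s)+r^{m-1}\bar D,\qquad\mathbb E[Z]\ge L(s)+\rho^m\bar D.$$
Now $r^{m-1}-\rho^m\le r^{m-1}(p+m\Delta)$ and $\bar U\ge1-r^m\ge mpr^{m-1}$. It follows that
$$\bar U-\mathbb E[Z]\le\Big(1+\frac1m+\frac{(m+1)\Delta}{p}\Big)\Delta\,\bar U.$$
For $m=1$, the factor in parentheses is at most $2.4$. For $m\ge2$, it is at most $2.9$, because $(m+1)\Delta\le pr+2\Delta\le1.4p$. Hence $\mathbb E[Z]\ge(1-3\Delta)\bar U\ge(1-3\Delta)U$.

In the last two steps $s\ge K$, so $\Delta>0$ and $r>0$. Put $a=-\log r$.

*Step 3: Long prefixes with $p\ge1/3$.* The first $K$ slots lie inside the prefix, so $1-Z\le r^K$. By (6) and the inequality $e^{-t}\le1/(et)$ for $t>0$,
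$$r^K\le r\,e^{-apr/\Delta}\le\frac{\Delta}{eap}\le\frac{3\Delta}{e\log(3/2)}<3\Delta.$$
Since $U\le1$, the claim follows.

*Step 4: Long prefixes with $p<1/3$.* Here $\bar p<2/5$. Define
$$\bar a=-\log\rho,\qquad d=\bar a-a,\qquad a_j=-\log(1-p_j),\qquad A=\sum_{j\in S}a_j,$$
so that $Z=1-e^{-A}$. We first bound the range of $A$. Choose the integers $b\ge2$ and $0\le h<K$ with
$$Kb(b-1)/2+hb\ \le\ s\ <\ Kb(b-1)/2+(h+1)b.$$

The first $(b-1)K+h$ blocks lie inside the prefix. Within one such block, the slots are sorted by $a_j\in[a,\bar a]$, so the ranges of $a_j$ over its slots have total length at most $d$. Each slot selects exactly one supplier. The block's contribution to $A$ therefore lies in a fixed interval of length $d$, however the selections are correlated.

The next block has at most $b$ slots and contributes between $0$ and $b\bar a$. Later blocks contribute nothing. So $A$ lies in a fixed interval of length
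$$R=\big((b-1)K+h\big)d+b\bar a.$$

Let $W=\max\{Kd,\bar a\}$ and $t=h/K\in[0,1)$. Then $R\le W(2b-1+t)$. Since $b\ge2$,
$$(2b-1+t)^2\le4b(b-1)+1+4bt\le9\big(b(b-1)/2+bt\big)\le9s/K.$$
Thus $R^2\le9W^2s/K$.

We now use Hoeffding's (1963) lemma twice. It states that $\mathbb E[e^{-X}]\le e^{-\mathbb E[X]+\ell^2/8}$ if $X$ lies in an interval of length $\ell$. Write $\lambda_j=(p_j-p)/\Delta$ and
$$\nu=\sum_{j\in J}x_j\big((1-\lambda_j)a+\lambda_j\bar a\big)\ge as.$$
The mean constraints of E-LP imply $\mathbb E_y[an_0+\bar an_1]=\nu$. Jensen's inequality then gives $U\le1-e^{-\nu}$.

Since $e^{-a_j}=(1-\lambda_j)e^{-a}+\lambda_je^{-\bar a}$, Hoeffding's lemma gives $a_j\ge(1-\lambda_j)a+\lambda_j\bar a-d^2/8$. Hence $\mathbb E[A]\ge\nu-sd^2/8$. Applying the lemma to $A$ and using $s\le\nu/a$, we obtain
$$\mathbb E[e^{-A}]\le e^{-(1-\varepsilon)\nu},\qquad\varepsilon=\frac{9W^2}{8aK}+\frac{d^2}{8a}.\tag{9}$$

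It remains to bound $\varepsilon$. The inequality $\log(v/u)\le(v-u)/\sqrt{uv}$ for $0<u\le v$ gives
$$d^2\le\frac{\Delta^2}{r\rho},\qquad\bar a^2\le\frac{\bar p^2}{\rho}.$$
From $p<1/3$ and $\Delta<p/5$, we have $r\ge2/3$, $\bar p\le6p/5$, and
$$a\rho\ge p(1+p/2)(1-6p/5)\ge7p/10.$$
By (6), $\bar pr\le K\Delta\le2\Delta+pr$. Consequently,
$$\frac{Kd^2}{a}\le\frac{10}{7}\Big(\frac{2\Delta}{pr}+1\Big)\Delta\le\frac{16}{7}\Delta,\qquad
\frac{\bar a^2}{aK}\le\frac{10}{7}\cdot\frac{\bar p}{pr}\,\Delta\le\frac{18}{7}\Delta,\qquad
\frac{d^2}{a}\le\frac{10}{7}\cdot\frac{\Delta^2}{pr}\le\frac37\Delta.$$
Thus $W^2/(aK)\le18\Delta/7$, and $\varepsilon\le165\Delta/56<3\Delta<1$. By (9) and concavity,
$$\mathbb E[Z]\ge1-e^{-(1-\varepsilon)\nu}\ge(1-\varepsilon)(1-e^{-\nu})\ge(1-3\Delta)U.\qquad∎$$

### EC.1.6. Proof of Theorem 2

Solving E-LP, building the graph, and rounding all take polynomial time. The inequality is trivial if $\max_i\Delta_i\ge1/3$. Otherwise, (2) and Lemmas 1 and 2 give
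$$\mathbb E[Obj(\mathbf x^R)]=\sum_{i,k}w_{ik}\,\mathbb E[Z_{ik}]\ge\big(1-3\max_i\Delta_i\big)\sum_{i,k}w_{ik}U_{ik}\ge\big(1-3\max_i\Delta_i\big)Obj(\mathbf x^\star).\qquad∎$$

### EC.1.7. Proof of Corollary 1

The upper bounds are Theorem 2 and Proposition 2. For the lower bounds, take $\eta=1/10$ in Theorem 1. Since $\min\{\Delta,\kappa\bar p\}\ge\kappa\Delta$ and $\min\{1-\underline p,\kappa\}\ge\kappa(1-\underline p)$, both hold with $c=\kappa(1/10)/64$. ∎
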